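# Three-Point Method with an Inexact Comparison Oracle: Gaussian Width in Place of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an $L$-smooth convex function on $\mathbb R^n$ through an oracle that compares the current point with two symmetric trial points. With probability at least $p$ the oracle moves to the best of the three, and otherwise it stays. Even for exact comparisons, the best known accelerated bound is $O(n\sqrt{LR^2/\varepsilon})$, where $R$ bounds the initial distance to a minimizer. We show that suitably chosen trial points give accuracy $\varepsilon$ after $\widetilde O(N^{1+c}/p)$ oracle calls, for every fixed $c>0$. Here $N$ is a normalized squared Gaussian width of the approximate subdifferentials of the objective; apart from it, $n$ and $L$ enter only through logarithms. One can always take $N=O(1+n\sqrt{LR^2/\varepsilon})$, and $N$ is often independent of $n$. For example, one can take $N=O(\sup_x\operatorname{tr}(\nabla^2f(x)^{1/2})R/\sqrt\varepsilon)$. For linear models with $1$-Lipschitz losses and data of norm at most $M$, one can take $N=M^2R^2/\varepsilon^2$, so comparisons almost match the gradient count of the subgradient method. A lower bound $\Omega(N/p)$ shows that the result is almost optimal.

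**Keywords:** zero-order optimization · comparison oracle · three-point method · acceleration · Gaussian width

## 1 Introduction

When feedback comes from a person, an optimizer may learn only which of a few options is preferred. The stochastic three-point method (STP) of Bergou et al. (2020) suits this setting, since it keeps the best of $x^k$ and $x^k\pm\alpha_ks_k$. The manuscript (Anonymous, n.d.), which we call the source paper, analyzes STP when the oracle sometimes overlooks an improvement. For spherical directions and a constant response probability $p$, its convex bounds are of order $nLR_0^2/(p\varepsilon)$, where $R_0$ is the radius of the initial level set. Its $\lambda$-strongly convex bound is of order $(nL/(p\lambda))\log(1/\varepsilon)$, with a stepsize that uses $f(x^k)-f^*$.

Faster methods are known when arbitrary pairs of points can be compared. Lobanov et al. (2024) obtain acceleration under strong convexity with exact line searches. Zhang & Li (2024) give a cutting-plane method with $\widetilde O(n^2)$ comparisons. Richtárik & Mahran (2026) reach $\widetilde O(n\sqrt{LR^2/\varepsilon})$, and Lobanov (2026) removes the logarithms. By Dorn et al. (2026), this is optimal over all smooth convex functions when $32\le LR^2/\varepsilon\le n^2$. A further gain therefore requires a finer description of the objective than $n$ and $L$.

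Such descriptions have been studied with numerical feedback. Yue et al. (2023) use the quantities $\sup_x\operatorname{tr}(\nabla^2f(x)^q)$. They state an accelerated bound with $q=1/2$ for quadratics, and they treat general convex functions under a Lipschitz Hessian. Omiya et al. (2026) accelerate random subspace methods using directional derivatives. For quadratic problems, Yarotsky (2025) accelerates stochastic gradient descent on power-law spectra. Dereziński & Sidford (2025) solve linear systems by recursive sketched preconditioning, and theirs is the closest precedent we know for our multilevel structure. Comparisons reveal neither gradient norms nor the order of values of a regularized objective, so the usual tools for such a recursion are unavailable here.

### 1.1 Contributions

**A bound in terms of Gaussian width.** Theorem 8 gives the bound announced in the abstract. The iteration is that of the source paper, and all three of its oracles are covered. Only the choice of trial steps changes: it is now adaptive. We know of no earlier bound in terms of this width, even for exact function values.

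**Polynomial gains and lower bounds.** Corollaries 9 and 10 improve the known comparison bounds by factors up to almost $n$. The Hessians may rotate from point to point. In the Lipschitz examples, curvature matters only through logarithms. Theorem 11 gives almost matching lower bounds.

**Small gradients from comparisons.** The main device is a cascade of approximate minimizations over shrinking neighborhoods of a polytope. It reaches a point with a small gradient without measuring any gradient norm.

Several ingredients are borrowed. Combining normalized gradients with low-dimensional searches follows Richtárik & Mahran (2026), who build on Nemirovski's subspace method. The direction estimator is that of Zhang & Li (2024). Minimization over balls as a subroutine appears in Carmon et al. (2020). We also use online gradient descent (Zinkevich, 2003) and the classical center-of-gravity method.

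## 2 Problem statement

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is its unit ball. The Gaussian width of a bounded set $S\subset\mathbb R^n$ is
$$\operatorname{gw}(S)=\mathbb E\sup_{v\in S}\langle v,\xi\rangle,\qquad \xi\sim\mathcal N(0,I).$$
It is monotone, translation invariant and additive under Minkowski sums. Also $\operatorname{gw}(\mathbb B)\le\sqrt n$ and $\operatorname{gw}([0,v])=\|v\|/\sqrt{2\pi}$.

The $\delta$-subdifferential of $f$ at $u$ is
$$\partial_\delta f(u)=\{g:\ f(z)\ge f(u)+\langle g,z-u\rangle-\delta\ \text{ for all }z\}.$$
For convex weights $\pi_i$, the definition gives
$$g_i\in\partial_{\delta_i}f(u)\ \text{ for all }i\quad\Longrightarrow\quad \textstyle\sum_i\pi_ig_i\in\partial_{\sum_i\pi_i\delta_i}f(u).\tag{1}$$

### 2.2 Assumptions

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth. It has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We write $f^*=f(x^*)$.

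Fix a target accuracy $\varepsilon>0$. For $t\ge1$ define
$$W(t)=\frac R\varepsilon\,\sup_{u\in\mathbb R^n}\operatorname{gw}\Big(\big(\partial_{\varepsilon/t}f(u)-\nabla f(u)\big)\cap\tfrac{\sqrt t\,\varepsilon}{R}\,\mathbb B\Big).$$

**Assumption 2.** For some $N\ge1$ and $\theta\in[0,1]$, we have $W(t)^2\le Nt^{-\theta}$ for all $t\ge1$.

The principal case is $\theta=0$. The next lemma supplies values of $N$ and $\theta$.

**Lemma 3.** Let Assumption 1 hold.

1. If $\|\nabla f(x)-\nabla f(z)\|\le L_\nu\|x-z\|^\nu$ for all $x,z$, where $\nu\in(0,1]$, then
$$W(t)^2\le4n\,(L_\nu R^{1+\nu}/\varepsilon)^{2/(1+\nu)}\,t^{-2\nu/(1+\nu)}.$$
2. If $f\in C^2$ and $\operatorname{tr}(\nabla^2f(x)^q)\le\Lambda^q$ for all $x$, where $q\in[1/2,1]$, then
$$W(t)^2\le3(\Lambda R^2/\varepsilon)^q\,t^{1-2q}.$$
3. If the gradients are bounded, then $W(t)\le\operatorname{gw}(\nabla f(\mathbb R^n))\,R/\varepsilon$.

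Proofs that are not given in the text are in Appendix A.1.

We always have $W(t)^2\le nt$. Together with item 1 for $\nu=1$, this gives $W(t)^2\le2n\sqrt{LR^2/\varepsilon}$. Thus Assumption 2 excludes no function that satisfies Assumption 1.

### 2.3 The oracle model

The method chooses a step $\alpha_ks_k$ using the history, and then observes
$$x^{k+1}=\begin{cases}\arg\min\{f(z):z\in\{x^k,\ x^k\pm\alpha_ks_k\}\}&\text{if the oracle responds},\\ x^k&\text{otherwise}.\end{cases}\tag{2}$$
Ties go to $x^k$. By convexity, at most one trial point is strictly better than $x^k$. The method is not told whether the oracle responded, and it cannot undo a move.

**Assumption 4.** Given the history and the chosen step, the oracle responds with probability at least $p>0$.

This covers the constant-probability oracle of the source paper, and its sigmoid oracle with $p=1/2$. It also covers its sigmoid oracle with bias $\delta_0$ and fresh sub-Gaussian noise of parameter $\sigma_0$. In that case Jensen's inequality gives $p=(1+e^{\sigma_0^2/2+\delta_0})^{-1}$, as shown there.

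The method knows $L,R,\varepsilon,N,\theta,p$ and a failure probability $\beta\in(0,1)$. We count oracle calls and allow exact real arithmetic. Put
$$\ell=\big\lceil\log_2\big(4nN(1+LR^2/\varepsilon)/\beta\big)\big\rceil .$$
The notation $\widetilde O$ hides powers of $\ell$.

## 3 A recursive modification of the STP method

In this section the oracle always responds. Missed responses are handled by repetition in Section 4.

### 3.1 Two operations built from three-point steps

A tiny trial step reveals the sign of a directional derivative, but it may also move the iterate. Along with the true iterate $x$, we therefore track a *nominal point* $y$, which ignores these tiny moves. Initially $y=x^0$.

**Lemma 5.** Let $\omega\in(0,1]$ and $B\ge\max\{2,L\}$. Consider a run of at most $B$ of the operations below, each with $m,|Z|,1/\tau\le B$ and $\tau\le1$. Suppose that $x^0$ and all sets $Z$ lie in $x^*+\frac B4\mathbb B$, and that all columns of the matrices $V$ have norm at most $B/2$. The operations can be implemented by steps (2) so that $|f(x)-f(y)|\le\omega$ at all times and the following hold.

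1. $\mathrm{Direction}(V,\tau)$, for $V\in\mathbb R^{n\times m}$, leaves $y$ unchanged and returns a unit vector $v\in\mathbb R^m$. If $a=V^\top\nabla f(y)$ has $\|a\|\ge\tau$, then $\|v-a/\|a\|\|\le\tau$. It takes $O(m\log(2m/\tau))$ steps.
2. $\mathrm{Anchor}(Z)$, for a finite set $Z$, moves $y$ to a point $y'\in\operatorname{conv}(Z\cup\{y\})$ such that $\langle\nabla f(y'),z-y'\rangle\ge-\omega$ for all $z\in\operatorname{conv}Z$. It takes $O(|Z|^2\log^2(B/\omega))$ steps.

Since $f(x)$ never increases, $f(y)$ increases by at most $2\omega$ between any two moments.

### 3.2 The recursion

Replacing $f$ by $f(R\,\cdot)/\varepsilon$, we assume $R=\varepsilon=1$. This preserves $W$, and now $L\le2^\ell$. Set
$$\eta=\frac1{8\ell},\qquad A=\frac{2^{10}}\eta .$$
Integers $T_0\ge T_1=T_2=\dots=T\ge A^4$ are selected in Section 4. For $j\ge0$, with $t_0=1$, put
$$t_j=T_0\cdots T_{j-1},\qquad\gamma_j=\frac{\sqrt{t_j}}{A^j},\qquad D_j=\frac{A^j}{t_j^{3/2}},\qquad d_j=\frac{Nt_j^{-\theta}}{\gamma_j^2}.$$
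Then $\gamma_j\ge1\ge D_j$ and $\gamma_jD_j=1/t_j$. Let $J$ be the first index with $d_J\le1/7$. Since $d_j\le NA^{-2j}$, we have $1\le J\le\ell$. For a large constant $C_0$, put
$$m_j=\min\{n,\lceil C_0\ell^2(d_j+\ell)\rceil\},\qquad\omega=\eta\,2^{-\ell J}D_J/12 .$$

**Procedure $\mathrm{Descend}_j(Z,D)$.**

1. Fix $Z^+=Z\cup\{y\}$, $r=D/(1-\eta/8)$, $D'=AD/T_j^{3/2}$ and $w_1=0\in\mathbb R^{m_j}$.
2. If $m_j=n$, let $G=I$. Otherwise draw $G\in\mathbb R^{n\times m_j}$ with independent $\mathcal N(0,1/m_j)$ entries.
3. In each round $i=1,\dots,T_j$:
   - Set $Z_i=Z^++Gw_i$.
   - (Cascade.) If $j<J$, call $\mathrm{Descend}_{j+1}(Z_i,2^{-e}D')$ for $e=0,\dots,\ell-1$.
   - Call $\mathrm{Anchor}(Z_i)$, and then compute $v_i=\mathrm{Direction}(G,1/(4\sqrt{T_j}))$.
   - Let $w_{i+1}$ be the projection of $w_i-rv_i/\sqrt{T_j}$ onto the ball $\{w:\|w\|\le r\}$.

**The method** calls $\mathrm{Descend}_0(\{x^0\},1)$ successively $\ell$ times and returns the true iterate. Every call on level $j$ has $2^{-\ell j}D_j\le D\le D_j$.

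The following objects are used only in the analysis. For a call that starts at the nominal point $y$, let $P=\operatorname{conv}Z^+$. Let $u$ be the least-norm minimizer of $f$ on $P+D\mathbb B$, and put
$$g=\nabla f(u),\qquad\sigma=\gamma_j+\frac{f(y)-f(u)}D .$$
We call $g$ the *reference gradient* of the call. Optimality of $u$, followed by convexity at $z=y$, gives
$$\langle g,z-u\rangle\ge D\|g\|\quad(z\in P),\qquad\sigma\ge\gamma_j+\|g\|.\tag{3}$$

Let $\mathcal V$ consist of $g$ and the reference gradients of all enclosing calls. The call is *regular* if $\|G\|\le2\sqrt n$, if $\|G^\top v\|\le(1+\eta/8)\|v\|$ for all $v\in\mathcal V$, and if
$$\big|\,\|G^\top\tilde g\|-\|\tilde g\|\,\big|\le\frac\eta8\Big(\|\tilde g\|+\sigma+\frac bD\Big)\qquad\text{for all }b\ge0,\ \tilde g\in\partial_bf(u).\tag{4}$$

**Lemma 6.** Let Assumptions 1 and 2 hold. For every $c\ge1$ there is $C_0$ such that each call, conditionally on its past, is regular with probability at least $1-2^{-c\ell}$.

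**Lemma 7.** Let Assumptions 1 and 2 hold. Suppose that all calls are regular and that the conclusions of Lemma 5 hold. Then every call ends at a nominal point $y^+$ with
$$\langle v,y^+\rangle\ge\min_{z\in P}\langle v,z\rangle-(1+\eta)D\|v\|\qquad(v\in\mathcal V),\tag{5}$$
$$f(y^+)\le f(u)+\eta\sigma D.\tag{6}$$

The point $y^+$ may be far from $P$. Inequality (5) says that, as seen by the reference gradients, it behaves like a point within distance $(1+\eta)D$ of $P$. This is all the cascade needs.

## 4 Selection of parameters and convergence estimates

Let $K_0$ bound the number of steps made in Section 3. Under Assumption 4, we repeat each step until the iterate moves, but at most $\lceil p^{-1}\ln(2K_0/\beta)\rceil$ times.

### 4.1 Convex

**Theorem 8 (Main result).** Let Assumptions 1, 2 and 4 hold. With either choice of parameters below, the method makes at most $K$ iterations (2), and its last iterate $x$ satisfies $f(x)-f^*\le\varepsilon$ with probability at least $1-\beta$.

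1. For $\theta=0$, take $T_0=T=\lceil A^4e^{\sqrt{\ln N\ln A}}\rceil$. Then, for an absolute constant $C$,
$$K\le\frac Np\;\ell^{C}\exp\big(C\sqrt{\ln N\,\ln\ell}\big).$$
In particular, $K=\widetilde O(N^{1+c}/p)$ for every fixed $c>0$.
2. For $\theta>0$, put $\kappa=(N/n)^{1/(1+\theta)}$, and take $T=\lceil A^{4/\theta}\rceil$ and $T_0=\max\{T,\lfloor\kappa\rfloor\}$. Then, for a constant $C_\theta$ depending only on $\theta$,
$$K\le\frac{\min\{N,\ n\kappa\}}p\;\ell^{C_\theta}.$$

The values $f(x^k)$ never increase. Hence taking $\beta\le\varepsilon/(LR^2)$ also bounds the expected error by $3\varepsilon/2$.

**Corollary 9.** Let Assumptions 1 and 4 hold, and fix $c>0$. The following numbers of iterations suffice, where each ratio involving $\varepsilon$ is assumed to be at least $1$.

1. In the setting of Lemma 3(1), $\widetilde O\big(p^{-1}n(L_\nu R^{1+\nu}/\varepsilon)^{2/(1+3\nu)}\big)$. In particular, $\widetilde O(p^{-1}n\sqrt{LR^2/\varepsilon})$ always suffices.
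2. In the setting of Lemma 3(2), with $Q=\Lambda R^2/\varepsilon$,
$$\widetilde O\big(p^{-1}\min\{Q^q,\ n^{1-1/(2q)}\sqrt Q\}\big)\ \text{ if }q>\tfrac12,\qquad\widetilde O\big(p^{-1}Q^{1/2+c}\big)\ \text{ if }q=\tfrac12 .$$
3. If $f(x)=\frac1m\sum_{i=1}^m\phi_i(\langle a_i,x\rangle)$ with $|\phi_i'|\le1$ and $\|a_i\|\le M$, then $\widetilde O\big(p^{-1}(M^2R^2/\varepsilon^2)^{1+c}\big)$.
4. If $f(x)=\phi(\langle a_1,x\rangle,\dots,\langle a_m,x\rangle)$ with $\|\nabla\phi\|_1\le1$ and $\|a_i\|\le M$, then $\widetilde O\big(p^{-1}(M^2R^2\ln(2m)/\varepsilon^2)^{1+c}\big)$.

*Proof.* Combine Theorem 8 with Lemma 3. In item 3 the gradient set has width at most $\frac1m\sum_i\mathbb E|\langle a_i,\xi\rangle|\le M$. In item 4 it has width at most $\mathbb E\max_i|\langle a_i,\xi\rangle|\le M\sqrt{2\ln(2m)}$. ∎

Item 3 includes smoothed hinge losses, and item 4 includes soft maxima of affine functions. The smoothing parameter enters only through $\ell$.

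The source paper allows any law $\mathcal D$ of unit directions with $\mathbb E|\langle g,s\rangle|\ge\mu_{\mathcal D}\|g\|_{\mathcal D}$. Its convex bounds scale with $Q_{\mathcal D}=LR_0^2/(\mu_{\mathcal D}^2\varepsilon)$, where $R_0$ is measured in the dual norm. Theorem 8 covers this geometry too. Let $\Sigma=\mathbb E ss^\top$. Then $\operatorname{tr}\Sigma=1$ and $\mu_{\mathcal D}\|g\|_{\mathcal D}\le\|\Sigma^{1/2}g\|$. By duality, $f(\Sigma^{1/2}\cdot)$ satisfies Assumption 1 with $R=R_0/\mu_{\mathcal D}$. By the proof of Lemma 3(1), its centered $\delta$-subdifferentials lie in $2\sqrt{L\delta}\,\Sigma^{1/2}\mathbb B$. Hence $W(t)^2\le4Q_{\mathcal D}/t$, and $\widetilde O(p^{-1}\min\{Q_{\mathcal D},\sqrt{nQ_{\mathcal D}}\})$ iterations suffice when $Q_{\mathcal D}\ge1$.

### 4.2 Strongly convex

**Corollary 10.** Let Assumptions 1 and 4 hold, let $f$ be $\lambda$-strongly convex, and let $\varepsilon<\lambda R^2$. Put $S=\lceil\log_4(\lambda R^2/\varepsilon)\rceil$. Accuracy $\varepsilon$ is reached with probability at least $1-\beta$ in $S\cdot\widetilde O(p^{-1}n\sqrt{L/\lambda})$ iterations. In the setting of Lemma 3(2), it is reached in $S$ times the bound of Corollary 9(2) with $Q=8\Lambda/\lambda$. Here $\widetilde O$ hides powers of $\log(2nLS/(\lambda\beta))$.

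*Proof.* For $i=0,\dots,S-1$, run the method from the current iterate with radius $R_i=2^{-i}R$, accuracy $\lambda R_i^2/8$ and failure probability $\beta/S$. By strong convexity, a successful stage ends within $R_i/2$ of $x^*$. The last accuracy is at most $\varepsilon$. We may assume $\Lambda\le n^2L$, which gives the stated logarithms. ∎

### 4.3 Lower bounds

**Theorem 11.** Let the oracle respond independently with probability $p$. Consider a randomized method that makes $K$ calls and outputs an $\varepsilon$-optimal point with probability at least $3/4$ on every function of the class.

1. Let $m=\lfloor(MR/(25\varepsilon))^2\rfloor$ satisfy $8\le m\le n$. On the class of Corollary 9(3), even with $LR^2/\varepsilon\le27$, we have $K>m/(32p)$. Hence $\Omega(N/p)$ calls are necessary under Assumption 2 with $\theta=0$, for all large $N$ and all $n\ge N$.
2. On the class of Corollary 9(2) with $L=\Lambda$ and $Q\ge32$,
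$$K=\Omega\big(p^{-1}\min\{Q^q,\ n^{1-1/(2q)}\sqrt Q,\ n^2\}\big).$$

Item 2 is a direct reduction to Dorn et al. (2026).

## 5 The final convergence table

The table omits logarithmic factors, including $\log(1/\varepsilon)$ in the last column. The number $c>0$ is arbitrary and fixed.

| Result | Class | Convex | Strongly convex |
|---|---|---|---|
| Source paper, constant $p$ | $L$-smooth | $p^{-1}nLR_0^2/\varepsilon$ | $p^{-1}nL/\lambda$ |
| Lobanov (2026), exact oracle | $L$-smooth | $n\sqrt{LR^2/\varepsilon}$ | $n\sqrt{L/\lambda}$ |
| This paper | $W^2\le N$ | $p^{-1}N^{1+c}$ | – |
| This paper | $L$-smooth | $p^{-1}n\sqrt{LR^2/\varepsilon}$ | $p^{-1}n\sqrt{L/\lambda}$ |
| This paper | Lemma 3(2), $q>1/2$ | $p^{-1}(\Lambda R^2/\varepsilon)^q$ | $p^{-1}(\Lambda/\lambda)^q$ |
| This paper | Lemma 3(2), $q=1/2$ | $p^{-1}(\Lambda R^2/\varepsilon)^{1/2+c}$ | $p^{-1}(\Lambda/\lambda)^{1/2+c}$ |
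| This paper | Corollary 9(3) | $p^{-1}(MR/\varepsilon)^{2+c}$ | – |

For example, suppose that the $i$-th largest eigenvalue of every Hessian is at most $L/i^2$. Then $\sqrt\Lambda=\sqrt L\,(1+\ln n)$ is admissible for $q=1/2$, and $\widetilde O((LR^2/\varepsilon)^{1/2+c})$ replaces $O(n\sqrt{LR^2/\varepsilon})$. For the noisy sigmoid oracle, the factor $p^{-2}$ in the source paper's bounds also becomes $p^{-1}$.

The results have limits. When only $L$ is known and comparisons are exact, the bound of Lobanov (2026) is smaller by logarithmic factors. Cutting planes are preferable once $N$ exceeds $n^2$. Our constants and logarithmic powers are large, so we make no claim of practical speed. The non-convex case is not treated.

## References

Anonymous. Three-point method with zero-order oracle that inexactly and randomly compares function values. Manuscript under double-blind review, n.d.

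E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 30(4):2726–2749, 2020.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

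A. Lobanov. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260, 2026.

A. Lobanov, A. Gasnikov, and A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. arXiv:2402.09014, 2024.

G. Omiya, P.-L. Poirion, and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv preprint, 2024.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

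## A Appendix

We use three known results.

**Claim 12 (Liaw et al., 2017).** There is an absolute constant $C$ with the following property. Let $G\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/m)$ entries, let $0\in S\subset\rho\mathbb B$, and let $s\ge1$. With probability at least $1-2e^{-s^2}$,
$$\sup_{v\in S}\big|\,\|G^\top v\|-\|v\|\,\big|\le C\,\frac{\operatorname{gw}(S)+s\rho}{\sqrt m}.$$

**Claim 13 (Grünbaum, 1960).** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Claim 14 (Dorn et al., 2026, Theorem 2.1).** Let $LR^2/\varepsilon\ge32$. Suppose that a randomized method finds an $\varepsilon$-optimal point with probability at least $2/3$ for every $L$-smooth convex quadratic on $\mathbb R^d$ with a minimizer in $R\mathbb B$. Then its worst-case number of exact function values is at least $\frac d{4096}\min\{d,\sqrt{LR^2/\varepsilon}\}$.

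### A.1 Proofs

**Proof of Lemma 3.** By scaling, assume $R=\varepsilon=1$.

*Item 1.* Let $g\in\partial_\delta f(u)$. Test the defining inequality at distance $s$ from $u$ in the direction of $g-\nabla f(u)$. This gives $s\|g-\nabla f(u)\|\le\delta+L_\nu s^{1+\nu}$. With $s=(\delta/L_\nu)^{1/(1+\nu)}$ we obtain
$$\|g-\nabla f(u)\|\le2L_\nu^{1/(1+\nu)}\delta^{\nu/(1+\nu)}.$$
Now put $\delta=1/t$ and use $\operatorname{gw}(\mathbb B)\le\sqrt n$.

*Item 2.* Let $F(z)=f(u+z)-f(u)-\langle\nabla f(u),z\rangle$ and $\rho=t^2$. Consider the Moreau envelope
$$F_\rho(v)=\min_z\Big\{F(z)+\frac\rho2\|v-z\|^2\Big\}.$$
It satisfies $F_\rho(0)=0$. By the implicit function theorem it is $C^2$, with Hessian $\rho H(H+\rho I)^{-1}$, where $H$ is the Hessian of $F$ at the minimizing $z$. Since $\rho a/(\rho+a)\le\rho^{1-q}a^q$ for $a\ge0$, we have $\operatorname{tr}\nabla^2F_\rho\le\rho^{1-q}\Lambda^q$.

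Gaussian integration by parts gives $\frac d{ds}\mathbb EF_\rho(s\xi)=s\,\mathbb E\operatorname{tr}\nabla^2F_\rho(s\xi)$. Hence $\mathbb EF_\rho(s\xi)\le\frac{s^2}2\rho^{1-q}\Lambda^q$.

Let $S$ be the set in the definition of $W(t)$. For $g\in S$ we have $F(z)\ge\langle g,z\rangle-1/t$ and $\|g\|^2\le t$. Therefore
$$F_\rho(v)\ge\langle g,v\rangle-\frac1t-\frac{\|g\|^2}{2\rho}\ge\langle g,v\rangle-\frac3{2t}.$$
Thus $s\operatorname{gw}(S)\le\frac3{2t}+\frac{s^2}2\rho^{1-q}\Lambda^q$ for all $s>0$. Optimizing $s$ gives $\operatorname{gw}(S)^2\le3\Lambda^qt^{1-2q}$.

*Item 3.* For $g\in\partial_\delta f(u)$ and $s>0$,
$$s\langle g,\xi\rangle-\delta\le f(u+s\xi)-f(u)\le s\sup_x\langle\nabla f(x),\xi\rangle.$$
Divide by $s$, let $s\to\infty$, and take the supremum over $g$ and then the expectation. ∎

**Proof of Lemma 5.** Let $h\le1/2$ be a small power of two. We first construct two elementary routines, for vectors of norm at most $B$.

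*Sign.* The routine $\mathrm{Sign}(v)$ makes the trial step $hv$ and leaves $y$ unchanged. It returns $s=-1$ if $x$ moves to $x+hv$, and $s=1$ otherwise. All other steps will move $x$ and $y$ together.

Let $U$ bound the number of Sign calls; the constructions below give a bound independent of $h$. Require $hU\le1$ and put $\zeta=2hUB^3$. We have $\|x-y\|\le hUB$. The point $y$ stays in $x^*+\frac B4\mathbb B$, so $\|\nabla f(y)\|\le B^2$. Smoothness then gives $|f(x)-f(y)|\le\zeta$.

If $s=-1$, convexity gives $\langle\nabla f(x),v\rangle<0$. If $s=1$, then $f(x+hv)\ge f(x)$, so $\langle\nabla f(x),v\rangle\ge-hB^3/2$. Replacing $x$ by $y$ changes the inner product by at most $hUB^3$. In both cases,
$$s\langle\nabla f(y),v\rangle\ge-\zeta.\tag{7}$$

*Line.* The routine $\mathrm{Line}(z)$ moves $y$ to a point $y'\in[y,z]$ with
$$\langle\nabla f(y'),z-y'\rangle\ge-\zeta.\tag{8}$$
Put $v=z-y$ and call $\mathrm{Sign}(v)$. If it returns $1$, stop; then (7) is (8).

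Otherwise let $\varphi(\alpha)=f(x+\alpha v)$, where $x$ is the new iterate. Since $\varphi(-h)>\varphi(0)$, convexity gives $\varphi(-s)>\varphi(0)$ for all $s\ge h$. Make the trial steps $sv$ for $s=1/2,1/4,\dots,h$.

Before the step of size $s$, the current parameter $\alpha$ is a multiple of $2s$ in $[0,1-2s]$, and it is within $2s$ of a minimizer of $\varphi$ on $[0,1]$. This holds initially, and it is preserved for three reasons:

- no move to the left occurs from $\alpha=0$;
- a move shows that all minimizers lie on that side of $\alpha$;
- staying shows that a minimizer lies in $[\alpha-s,\alpha+s]$.

The final $\alpha$ is thus within $h$ of a minimizer $\alpha^*$. If $\alpha^*<1$, then $\varphi'(\alpha^*)\ge0$, so $\varphi'(\alpha)\ge-hB^3$. If $\alpha^*=1$, then $\|z-y'\|\le hB$. Either case gives (8), because $z-y'=(1-\alpha)v$.

*Direction.* By (7), $\mathrm{Sign}(Vc)$ finds the sign of $\langle a,c\rangle$ up to an error $\zeta$. We use only vectors $c$ with at most two nonzero entries, each in $[-1,1]$.

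First find signs $s_i$ such that $\hat a_i=s_ia_i\ge-\zeta$. Next, a sequential tournament on the differences of the $\hat a_i$ finds an index $j$ with $\hat a_j\ge\max_i\hat a_i-m\zeta$. For each $i\ne j$, bisect $[0,1]$ using the sign of $\hat a_i-\rho\hat a_j$. The current interval $[\rho^-,\rho^+]$ always satisfies
$$\rho^-\hat a_j-m\zeta\le\hat a_i\le\rho^+\hat a_j+m\zeta.$$
Stop when its length is at most $\tau/(4\sqrt m)$, and let $\rho_i$ be its midpoint. Put $\rho_j=1$, and return the normalization of $(s_i\rho_i)_i$.

Suppose that $\|a\|\ge\tau$ and $\zeta\le\tau^2/(4m^{3/2})$. Then $\hat a_j\ge\tau/\sqrt m-3m\zeta>0$, and
$$\|\hat a_j(s_i\rho_i)_i-a\|\le m^{3/2}\zeta+\tau\|a\|/4\le\tau\|a\|/2.$$
Normalization at most doubles the relative error, which proves item 1.

*Anchor.* Let $y_0$ be the initial nominal point. Let $V$ have the columns $z-y_0$, $z\in Z$. Consider $\psi(a)=f(y_0+Va)$ on the simplex $X=\{a\ge0:\sum_ia_i\le1\}$, where $\|\nabla\psi\|\le B^4$. Put
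$$\chi=\omega^2/(8B^3),\qquad\tau'=\chi/(2B^4).$$
The set $X^*=\{a\in X:\psi(a)\le\min_X\psi+\chi\}$ contains a copy of $X$ scaled by $\tau'$.

Maintain a convex body, initially $X$, and the coordinates $a\in X$ of the nominal point. In each stage, let $c$ be the centroid of the body. Call $\mathrm{Line}(y_0+Vc)$ and update $a$. Compute $v=\mathrm{Direction}(V,\tau')$, and intersect the body with $\{a':\langle v,c-a'\rangle\ge0\}$.

Require $\zeta\le\chi/2$. Suppose that $\psi(a)>\min_X\psi+3\chi$ after the Line call. By (8) and convexity, $\langle\nabla\psi(a),c-a'\rangle\ge\chi$ for all $a'\in X^*$. Since $\|c-a'\|\le2$, we get $\|\nabla\psi(a)\|\ge\chi/2\ge\tau'$ and
$$\langle v,c-a'\rangle\ge\chi/B^4-2\tau'=0.$$
So the cut preserves $X^*$. By Claim 13, this cannot happen in each of $\lceil3|Z|\ln(1/\tau')\rceil$ stages. After that many stages, the nominal point $y'$ therefore satisfies $f(y')\le\min_X\psi+3\chi+2\zeta\le\min_X\psi+4\chi$.

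For $z\in\operatorname{conv}Z$ and $s=\omega/B^3$, smoothness gives
$$-4\chi\le f(y'+s(z-y'))-f(y')\le s\langle\nabla f(y'),z-y'\rangle+s^2B^3/2.$$
This is the inequality in item 2.

Finally, $U$ is polynomial in $B/\omega$. All requirements on $\zeta$ can thus be met with $\log(1/h)=O(\log(B/\omega))$, and the step counts follow. ∎

**Proof of Lemma 6.** The case $G=I$ is trivial. Write $\gamma=\gamma_j$ and
$$S=(\partial_{\gamma D}f(u)-g)\cap\gamma\mathbb B.$$
Since $\gamma D\le1/t_j$ and $\gamma\le\sqrt{t_j}$, Assumption 2 gives, for every call,
$$\operatorname{gw}(S)\le\gamma\sqrt{d_j}.\tag{9}$$
Let $S'=S+[0,\gamma g/\|g\|]$, with $S'=S$ if $g=0$. Then $0\in S'\subset2\gamma\mathbb B$ and $\operatorname{gw}(S')\le\gamma(\sqrt{d_j}+1)$.

The sets $S'$ and $\mathcal V$ are determined before $G$ is drawn, and $|\mathcal V|\le\ell+1$. Apply Claim 12, with $s^2$ a large multiple of $\ell$, to $S'$, to $\mathbb B$, and to the segments $[0,v]$ for $v\in\mathcal V$. For large $C_0$, with probability at least $1-2^{-c\ell}$, the first two regularity conditions hold and
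$$\big|\,\|G^\top v\|-\|v\|\,\big|\le\eta\gamma/8\qquad(v\in S').$$

Take $\tilde g\in\partial_bf(u)$ and put $\rho=(\|\tilde g\|+\sigma+b/D)/\gamma$. By (3),
$$\rho\ge\max\{1,\ b/(\gamma D),\ \|\tilde g-g\|/\gamma,\ \|g\|/\gamma\}.$$
Since $g\in\partial_0f(u)$, property (1) gives $(\tilde g-g)/\rho\in S$. Hence $\tilde g/\rho\in S'$, and (4) follows by homogeneity. ∎

**Proof of Lemma 7.** We use downward induction on $j$. Fix a call on level $j$. Let $y_i$ be the nominal point after the Anchor operation of round $i$, and let $g_i=\nabla f(y_i)$. Let $\Delta_i\ge0$ be the decrease of $f$ at the true iterate during round $i$.

*Step 1: proof of (5).* Fix $v\in\mathcal V$. By regularity,
$$|\langle v,Gw_i\rangle|\le(1+\eta/8)r\|v\|\le(1+\eta/2)D\|v\|.$$
So the starting point and all points of all the sets $Z_i$ satisfy
$$\langle v,\cdot\rangle\ge c_v:=\min_{z\in P}\langle v,z\rangle-(1+\eta/2)D\|v\|.$$
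Follow the quantity $\min\{c_v,\langle v,y\rangle\}$ as the nominal point $y$ changes. The operation $\mathrm{Anchor}(Z_i)$ does not decrease it. By induction, a call on level $j+1$ with radius $\rho$ decreases it by at most $2\rho\|v\|$. These radii sum to at most $2T_jD'$, and
$$4T_jD'=4AD/\sqrt{T_j}\le\eta D/2.$$
This proves (5).

*Step 2: the cascade produces a small gradient.* Let $j<J$ and $\gamma'=\gamma_{j+1}$. We claim that
$$\|g_i\|\le4\Delta_i/D'+8\gamma'.\tag{10}$$
For $e=0,\dots,\ell$, let $y^{(e)}$ be the nominal point after $e$ calls of the cascade in round $i$. Put
$$\rho_e=2^{-e}D',\qquad P_e=\operatorname{conv}(Z_i\cup\{y^{(e)}\}),\qquad\sigma^{(e)}=\gamma'+\frac{f(y^{(e)})-\min_{P_e+\rho_e\mathbb B}f}{\rho_e}.$$
For $e<\ell$, let $u^{(e)}$ and $g^{(e)}$ be the minimizer and the reference gradient of the call that starts at $y^{(e)}$.

We have $Z_i\subset P_e$, and $y^{(e+1)}$ satisfies (5) for that call. Together with (3), this shows that every $z\in P_{e+1}+\rho_{e+1}\mathbb B$ satisfies
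$$f(z)-f(u^{(e)})\ge\langle g^{(e)},z-u^{(e)}\rangle\ge-(\eta+\tfrac12)\rho_e\|g^{(e)}\|.$$
By (6), $f(y^{(e+1)})\le f(u^{(e)})+\eta\sigma^{(e)}\rho_e$. Using (3) again,
$$\sigma^{(e+1)}\le\gamma'+2\eta\sigma^{(e)}+(1+2\eta)\|g^{(e)}\|\le(1+4\eta)\sigma^{(e)}.$$
Since $4\eta\ell=1/2$, we get $\sigma^{(\ell)}\le2\sigma^{(0)}$.

Inequality (6) for the first call of the cascade gives
$$\Delta_i+2\omega\ge f(y^{(0)})-f(y^{(1)})\ge\big((1-\eta)\sigma^{(0)}-\gamma'\big)D'.$$
As $2\omega\le\gamma'D'$, it follows that $\sigma^{(0)}\le2\Delta_i/D'+4\gamma'$.

Finally, $y_i\in P_\ell$ and $f(y_i)\le f(y^{(\ell)})+2\omega$. If $g_i\ne0$, apply smoothness at the point $y_i-\rho_\ell g_i/\|g_i\|\in P_\ell+\rho_\ell\mathbb B$. This yields
$$\|g_i\|\le\sigma^{(\ell)}-\gamma'+L\rho_\ell/2+2\omega/\rho_\ell\le\sigma^{(\ell)},$$
because $L\rho_\ell\le1\le\gamma'$ and $\omega\le\rho_\ell/4$. This proves (10).

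*Step 3: a consequence of the failure of (6).* Suppose that $f(y^+)>f(u)+\eta\sigma D$. Then $f(y_i)-f(u)\ge\eta\sigma D-2\omega$ for all $i$. Define
$$a_i=G^\top g_i,\qquad b_i=f(u)-f(y_i)-\langle g_i,u-y_i\rangle\ge0,\qquad M_i=\tfrac12(\eta\sigma D+b_i).$$
By convexity, $g_i\in\partial_{b_i}f(u)$.

Write $u=z+d$ with $z\in P$ and $\|d\|\le D$. Since $z+Gw_i\in\operatorname{conv}Z_i$, the Anchor guarantee gives
$$\langle a_i,w_i\rangle=\langle g_i,z+Gw_i-y_i\rangle+\langle g_i,y_i-u\rangle+\langle g_i,d\rangle\ge\eta\sigma D-3\omega+b_i+\langle g_i,d\rangle.$$

Take convex weights $\pi_i$, and put $\bar g=\sum_i\pi_ig_i$ and $\bar b=\sum_i\pi_ib_i$. By (1), inequality (4) applies to $\bar g$ and $\bar b$. Since $r(1-\eta/8)=D$ and $r\le2D$, it gives
$$r\|G^\top\bar g\|\ge D\|\bar g\|-\tfrac\eta4(\sigma D+\bar b).$$
Add this to the weighted average of the preceding inequalities. Use $\langle\bar g,d\rangle\ge-D\|\bar g\|$ and $3\omega\le\eta\sigma D/4$. The result is
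$$\sum_i\pi_iM_i\le\sum_i\pi_i\langle a_i,w_i\rangle+r\Big\|\sum_i\pi_ia_i\Big\|.\tag{11}$$
By homogeneity, (11) holds for all nonnegative weights.

A single nonzero weight in (11) gives $\|a_i\|\ge M_i/(2r)\ge\eta/8\ge1/(4\sqrt{T_j})$. Hence the Direction guarantee applies, and $\|v_i-a_i/\|a_i\|\|\le1/(4\sqrt{T_j})$.

For any $w$ with $\|w\|\le r$, the projected update satisfies
$$\|w_{i+1}-w\|^2\le\|w_i-w\|^2-\frac{2r}{\sqrt{T_j}}\langle v_i,w_i-w\rangle+\frac{r^2}{T_j}.$$
Summing and maximizing over $w$ gives $\sum_i\langle v_i,w_i\rangle+r\|\sum_iv_i\|\le r\sqrt{T_j}$. Now take $\pi_i=1/\|a_i\|$ in (11). Replacing $a_i/\|a_i\|$ by $v_i$ changes its right side by at most $r\sqrt{T_j}/2$. Therefore
$$\sum_i\frac{M_i}{\|a_i\|}\le\frac32r\sqrt{T_j}\le2D\sqrt{T_j}.\tag{12}$$

*Step 4: contradiction.* We show that at least half of the rounds satisfy
$$\|g_i\|\le\frac{\sqrt{T_j}}{32D}M_i.\tag{13}$$

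Let $j<J$. We have $\sum_i\Delta_i\le f(y)-f(y^+)+2\omega\le\sigma D$. So at least half of the rounds have $\Delta_i\le2\sigma D/T_j$. For these rounds, (10) gives
$$\|g_i\|\le\frac{8\sqrt{T_j}}A(\sigma+\gamma_j)\le\frac{\eta\sigma\sqrt{T_j}}{64},$$
which implies (13).

Let $j=J$. By (9), $\operatorname{gw}(S)\le\gamma_J/\sqrt7<\gamma_J/\sqrt{2\pi}$. So $S$ contains no vector of norm $\gamma_J$. The set $\partial_{\gamma_JD}f(u)-g$ is convex and contains $0$, so it lies in $\gamma_J\mathbb B$. By (1), $\|g_i-g\|\le\max\{\gamma_J,b_i/D\}$. Thus
$$\|g_i\|\le\sigma+b_i/D\le\frac{2M_i}{\eta D}.$$
This implies (13) for every round, since $\sqrt{T_J}\ge64/\eta$.

By (4), $\|a_i\|\le2\|g_i\|+M_i/D$. Each round satisfying (13) therefore has $\|a_i\|\le\sqrt{T_j}M_i/(8D)$. These rounds contribute at least $4D\sqrt{T_j}$ to the left side of (12), and the other terms are nonnegative. This contradiction proves (6). ∎

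**Proof of Theorem 8.** In item 2, constants may depend on $\theta$.

*Counting.* There are $\ell^{j+1}t_{j+1}$ rounds on level $j$. Put
$$\Xi=\sum_{j=0}^J\ell^jt_{j+1}\min\{n,d_j+1\},\qquad E_j=\ell^jt_jd_j\le NA^{3j}t_j^{-\theta}.$$
Recall that $d_j>1/7$ for $j<J$. If $j<J$ and $T_j=T$, the $j$-th term of $\Xi$ is at most $8TE_j$. If $T_{J-1}=T$, the last term is at most $14\ell T^2E_{J-1}$.

In item 1 we have $d_j\le NT^{-j/2}$. Hence
$$J\le1+\frac{2\ln(7N)}{\ln T}=O\Big(1+\sqrt{\ln N/\ln A}\Big),$$
and
$$\Xi=O(\ell T^2NA^{3J})\le N\ell^{O(1)}\exp\big(O(\sqrt{\ln N\ln\ell})\big).$$

In item 2 we have $T^\theta\ge A^4$, so the bounds on $E_j$ decrease geometrically. There are two cases.

- Suppose $T_0=T$. Then $\Xi=O(\ell T^2N)$. Also $\kappa\le2T$, so $N=n\kappa^{1+\theta}\le2Tn\kappa$.
- Suppose $T_0>T$. Then $\kappa/2\le T_0\le\kappa$ and $d_1\ge nA^2$, so $J\ge2$. The first term of $\Xi$ is at most $n\kappa\le N$. Moreover, $\sum_{j\ge1}E_j\le2NA^3T_0^{-\theta}\le4A^3n\kappa$.

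In both cases $\Xi\le\ell^{O(1)}\min\{N,n\kappa\}$.

In particular, under either item the total numbers of rounds and calls are $2^{O(\ell)}$, independently of $C_0$. It also follows that $\log(1/\omega)=O(\ell^2)$.

*Correctness when the oracle always responds.* By Lemma 6 and a union bound, we can choose $C_0$ so that all calls are regular with probability at least $1-\beta/2$. Assume that this event occurs.

Each set $Z_i$ is a translate of earlier points by a vector of norm at most $4\sqrt n$. Nominal points are convex combinations of earlier points. Also $|Z_i|\le J+2$. Hence the hypotheses of Lemma 5 hold with a number $B=2^{O(\ell)}$ fixed in advance, and Lemma 7 applies.

In a call on level $0$ we have $x^0\in P$ and $D=\gamma_0=1$. So $x^*\in P+D\mathbb B$, and (6) reads
$$f(y^+)-f^*\le\eta\,(1+f(y)-f^*).$$
The initial gap is at most $L/2\le2^{\ell-1}$, and $\eta\le1/8$. After $\ell$ calls, the nominal gap is at most $1/8+1/7$. The true gap exceeds it by at most $\omega$, so it is less than $1=\varepsilon$.

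Apart from its cascade, a round on level $j$ takes at most $\ell^{O(1)}\min\{n,d_j+1\}$ steps. This holds in every run, because the lengths of the routines are capped in advance. Thus we may take $K_0=\ell^{O(1)}\Xi$.

*Missed responses.* Couple the actual run with the run above by using the same matrices $G$. A step without an improving trial point has the same outcome in both runs. A step with an improving trial point is missed in all of its repetitions with probability at most $\beta/(2K_0)$. The runs therefore agree with probability at least $1-\beta/2$. Repetition multiplies the number of steps by $O(\ell/p)$, which gives both bounds.

The last assertion of item 1 follows from $C\sqrt{\ln N\ln\ell}\le c\ln N+\frac{C^2}{4c}\ln\ell$. ∎

**Proof of Theorem 11.** *Item 1.* Let $x^0=0$ and $\rho=R/\sqrt m$. Draw $z$ uniformly from $\{\pm\rho\}^m$, and put
$$f_z(x)=\frac Mm\sum_{i=1}^m\Big(\sqrt{(x_i-z_i)^2+\rho^2}-\rho\Big).$$
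This function has the form in Corollary 9(3) with $a_i=Me_i$, and it has a minimizer of norm $R$. It is $L$-smooth with $L=M/(m\rho)$, so $LR^2/\varepsilon\le27$.

A coordinate of $x$ with the wrong sign contributes at least $0.4M\rho/m$, whereas $\varepsilon\le0.04M\rho$. So an $\varepsilon$-optimal point has at most $m/10$ wrong signs. By Hoeffding's inequality, a fixed point is $\varepsilon$-optimal with probability at most $e^{-0.32m}$.

Suppose that $K\le m/(32p)$. By Markov's inequality, more than $m/8$ responses occur with probability at most $1/4$. Fix the method's random seed and a response pattern with at most $m/8$ responses. Both are independent of $z$, and they leave at most $3^{m/8}$ possible outputs. The success probability is therefore at most
$$\tfrac14+3^{m/8}e^{-0.32m}<\tfrac34,$$
a contradiction. The last assertion follows because $W(t)^2\le M^2R^2/\varepsilon^2$ on this class.

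*Item 2.* Let $d=\min\{n,\lfloor(Q/32)^q\rfloor\}$ and $L'=\Lambda d^{-1/q}$. Every $L'$-smooth convex quadratic in the first $d$ coordinates with a minimizer in $R\mathbb B$ belongs to the class. Also $L'R^2/\varepsilon\ge32$.

Simulate the method using three exact values per response, and abort if there are more than $12pK$ responses. By Markov's inequality, the simulation succeeds with probability at least $3/4-1/12=2/3$. Claim 14 gives
$$36pK\ge\frac d{4096}\min\big\{d,\sqrt{Qd^{-1/q}}\big\}.$$
If $d<n$, the right side is $\Omega(Q^q)$. If $d=n$, it is $\Omega(\min\{n^2,n^{1-1/(2q)}\sqrt Q\})$. ∎
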